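# Differential Privacy and Condensable Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which imperfect sources of randomness suffice for differential privacy? Dodis and Yao [DY15] proved that a source supporting a private counting query cannot be "expressive", and hence has a one-bit extractor that is allowed to fail. This condition is not sufficient, and the extractor is only known to succeed on uniform input. We replace it by *deterministic condensing* and prove the following.

- Suppose that an arbitrary source supports $\varepsilon$-private histograms over $j+1$ types, with expected error $\rho$ under each of its distributions. If $1/\rho\le\varepsilon\le1/j$ and the database is large enough, then one deterministic map with $O(j\log(2j\varepsilon\rho))$ output bits has min-entropy $\log(j+1)-O(1)$ on every distribution of the source.
- A sequence of sources supports approximately private histograms over any number of types, with database size independent of the source length, *if and only if* it can be condensed to arbitrarily high min-entropy with bounded output length. Adding a dispersion condition characterizes pure privacy.
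- For a fixed number of types and $\varepsilon\rho\to\infty$, the entropy and output length of our condenser are asymptotically optimal.
- For a single counting query, and sources that allow small multiplicative perturbations, approximate privacy is equivalent to condensing with a failure symbol, up to constant factors.
- The extractor of [DY15] cannot in general be made to succeed noticeably on every distribution of the source. This settles a question left open there.

**Keywords:** imperfect randomness, differential privacy, deterministic condensers, randomness extraction, Sperner's lemma

## 1 Introduction

An imperfect source is a family of distributions on $n$-bit strings. An algorithm receives one sample from an unknown member of the family, and its guarantees must hold for every member. If nearly uniform bits can be extracted deterministically, the source is as good as a perfect one. The interesting question is which tasks need less.

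**TRADITIONAL PRIVACY.** Encryption and related tasks are impossible with Santha-Vazirani (SV) sources [SV86, MP90, DOPS04]. For arbitrary sources, Bosley and Dodis [BD07] showed that encrypting sufficiently long messages requires deterministic extraction. The same holds for leakage-resilient secret sharing [ACOR22], but not for ordinary secret sharing [Agg26].

**DIFFERENTIAL PRIVACY.** Differential privacy [DMNS06] is achievable with SV sources [DLMV12], so it does not require extraction. Yao and Li [YL15] studied mechanisms for bias-control limited sources. For arbitrary sources, the strongest impossibility criterion we know is due to Dodis and Yao [DY15, Theorem 4]. They call a source $(t,\sigma)$-*expressive* if any two functions that disagree on a $2^{-t}$ fraction of inputs are $\sigma$-far apart under some distribution of the source. For $1/(8\rho)\le\varepsilon\le1/4$ and $2\varepsilon\le\sigma\le1$, they prove that a $(\log(\rho\varepsilon/\sigma)+4,\sigma)$-expressive source admits no $\varepsilon$-private Hamming weight mechanism with expected error $\rho$. It follows that privacy yields a one-bit extractor of bias $2\varepsilon$, which succeeds with probability $1/(16\rho)$ on uniform input.

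This criterion has no converse. A source whose first bit is perfect is not expressive for any parameters, however bad its other bits are. So the criterion does not identify the resource that differential privacy needs, in the way that [BD07] does for encryption.

**OUR RESULTS IN BRIEF.** For histograms, that resource is a deterministic condenser: a map to a short string that has high min-entropy under every distribution of the source. (See [CGR24] for background on such maps.) We show that privacy implies condensing, that condensing implies approximate privacy, and that the exponential loss in the first implication is unavoidable.

### 1.1 Our Results in More Detail

A $(K,p)$-condenser takes at most $K$ values, each with probability at most $p$ under every distribution of the source. We consider histograms over $d+1$ types, so that $d=1$ is the Hamming weight query of [DY15].

Fix $j\le d$ and $0<\eta\le1$, and let $1/\rho\le\varepsilon\le\eta/j$. On large enough databases, an $\varepsilon$-private mechanism with expected error $\rho$ yields a condenser with
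$$K=O(\varepsilon\rho)^j,\qquad p=e^{\eta}/(j+1)$$
(Theorem 1 and Corollary 1). The condenser never fails, and $K$ does not depend on $n$. Here accuracy is assumed under every distribution of the source, whereas [DY15] assume it only under the uniform one.

Theorem 2 turns this into a qualitative characterization for arbitrary sequences of sources, for both approximate and pure privacy. Theorem 3 shows that the parameters above are the right ones. For fixed $d$ and $a$, and $\varepsilon\rho\to\infty$, some sources support pure privacy although every condenser with $K\le(\varepsilon\rho)^a$ has
$$p\ge\frac{1-o(1)}{1+\min\{a,d\}}.$$
These sources are very long compared with the database.

Section 6 returns to a single query. Theorem 4(a) uses the accuracy assumption of [DY15] and contains their theorem. Theorem 4(b,c) gives a constant-factor equivalence for perturbed sources. Corollary 3 rules out pure privacy for weak sources that lack one bit of entropy. Finally, Theorem 5 shows that the stronger bit extraction considered in [DY15, Remark 2 and its footnote] does not follow from differential privacy.

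**TECHNIQUES AND CREDIT.** The closest work to Theorem 1 is that of Canonne, Su and Vadhan [CSV25]. Building on the topology of rounding [VDP+22] (see also [CMY23]), they showed that $d$ counting queries need $\log d-O(1)$ random bits when the privacy parameters are small. That bound concerns the amount of entropy, and does not exclude sources with plenty of it. We use the same kind of topological obstruction but output its *location*, which is a short string. Inaccurate points become further outputs, so no union bound is needed.

Our converse uses shifted rounding [SZ99, CSV25] and the standard idea of obtaining pure privacy by giving every output some probability. Theorem 3 combines exponential clocks [BNS13, MPVX15] with an envelope of the kind used to extend private algorithms [BCSZ18]. Its second part weights the cells of a partition by their distance, as in [GKKM26]. Section 6 builds on the chain of databases in [DY15] and the perturbation idea of [RVW04, DOPS04].

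## 2 Preliminaries

We write $\log$ for the base-2 logarithm, $U_n$ for the uniform distribution on $\{0,1\}^n$, and $\mathrm{SD}$ for statistical distance. A *source* $\mathcal R$ is a nonempty family of distributions on $\{0,1\}^n$. The source $\mathrm{Weak}(k,n)$ consists of all distributions of min-entropy at least $k$.

A database is an element of $\mathcal D=\{0,\dots,d\}^N$. Its histogram $h(D)\in\mathbb Z^{d+1}$ counts the records of each type. We write $\Delta$ for Hamming distance and call $D,D'$ *neighbors* if $\Delta(D,D')=1$. A mechanism is a function $M:\mathcal D\times\{0,1\}^n\to\mathbb R^{d+1}$. When $d=1$ it suffices to estimate the Hamming weight, so we let $M$ be real-valued and write $D_i=1^i0^{N-i}$.

**Definition 1.** $M$ is $(\mathcal R,\varepsilon,\delta)$-*private* if, for all $R\in\mathcal R$, neighbors $D,D'$ and sets $A$,
$$\Pr[M(D,R)\in A]\le e^\varepsilon\Pr[M(D',R)\in A]+\delta.$$
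Privacy is *pure* if $\delta=0$.

**Definition 2.** $M$ is $(\rho,\beta)$-*accurate for* $\mathcal R$ if $\Pr[\|M(D,R)-h(D)\|_\infty>\rho]\le\beta$ for all $D$ and $R\in\mathcal R$. It has *utility* $\rho>0$ *for* $\mathcal R$ if $\mathbb E\|M(D,R)-h(D)\|_\infty\le\rho$ for all $D$ and $R\in\mathcal R$.

We use two standard consequences of Definition 1. If $\Delta(D,D')\le g$, then
$$\Pr[M(D,R)\in A]\le e^{g\varepsilon}\big(\Pr[M(D',R)\in A]+g\delta\big).\tag{1}$$
For neighbors, adding the inequalities for a set and its complement gives
$$\mathrm{SD}(M(D,R),M(D',R))\le\tanh(\varepsilon/2)+\delta.\tag{2}$$

**Definition 3.** A $(K,p)$-*condenser* for $\mathcal R$ is a function $\mathrm{Cond}$ on $\{0,1\}^n$ with at most $K$ values, such that $\Pr[\mathrm{Cond}(R)=c]\le p$ for all $c$ and $R\in\mathcal R$. A condenser *with failure* $\beta$ may also output a symbol $\perp$, with probability at most $\beta$ under every $R\in\mathcal R$.

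**Definition 4** (following [DY15]). A *weak extractor of bias* $\sigma$ is a map $\mathrm{Ext}:\{0,1\}^n\to\{0,1,\perp\}$ with $|\Pr[\mathrm{Ext}(R)=1]-\Pr[\mathrm{Ext}(R)=0]|\le\sigma$ for all $R\in\mathcal R$. It *succeeds* on $r$ if $\mathrm{Ext}(r)\ne\perp$.

*Remark 1.* Our counterexamples are families $\mathcal R$ on other finite sets $\Omega$. Each contains a neighborhood of some distribution with full support. For large $n$ there is therefore a surjection $\psi:\{0,1\}^n\to\Omega$ with $\psi(U_n)\in\mathcal R$. The source $\mathcal R'=\{R':\psi(R')\in\mathcal R\}$ contains $U_n$ and inherits every mechanism for $\mathcal R$. A right inverse of $\psi$ maps $\mathcal R$ into $\mathcal R'$, so our negative results on condensing and extraction pass to $\mathcal R'$ as well.

## 3 Differential Privacy Implies Condensing

Once $r$ is fixed, a mechanism is a deterministic rounding of histograms. Either it is inaccurate somewhere, or it gives $j+1$ different answers on $j+1$ nearby databases. The condenser reports where this happens.

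We use Sperner's lemma [Spe28]. Triangulate a $j$-simplex, and give each vertex $v$ a label $i\in\{0,\dots,j\}$ such that the $i$-th barycentric coordinate of $v$ is positive. Then the vertices of some cell carry all $j+1$ labels.

**Theorem 1.** *Let $M$ be $(\mathcal R,\varepsilon,\delta)$-private and $(\rho,\beta)$-accurate for $\mathcal R$. Let $1\le j\le d$ and $s\ge1$ be integers, put $m=\lfloor2(j+1)\rho/s\rfloor+1$, and assume $N\ge ms$. Then $\mathcal R$ has a $(K,p)$-condenser with*
$$K\le\big(2(j+1)m\big)^j,\qquad p=\max\Big\{\beta,\ e^{js\varepsilon}\Big(\frac1{j+1}+js\delta\Big)\Big\}.$$

*Proof.* Consider the simplex $\{x\in\mathbb R^j:0\le x_1\le\dots\le x_j\le m\}$. With $x_0=0$ and $x_{j+1}=m$, its barycentric coordinates are $(x_{i+1}-x_i)/m$ for $0\le i\le j$. The standard Freudenthal-Kuhn triangulation has the integer points as vertices. It has $m^j$ cells, each contained in a unit cube.

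For a vertex $x$, let $D(x)$ hold type $i$ in positions $sx_i+1,\dots,sx_{i+1}$, and type $0$ in the last $N-ms$ positions. The type in position $u\le ms$ is the number of $i\in\{1,\dots,j\}$ with $sx_i<u$. Hence $\Delta(D(x),D(x'))\le js$ whenever $x$ and $x'$ share a cell.

For an output $z$, subtract $N-ms$ from $z_0$. Let $\ell(z)$ be the least index of a largest entry among the adjusted entries $0,\dots,j$.

*Claim.* If $\|z-h(D(x))\|_\infty\le\rho$ and $\ell(z)=i$, then $x_{i+1}>x_i$.

Indeed, the adjusted entries are within $\rho$ of the numbers $s(x_{u+1}-x_u)$. The largest of those numbers is at least $ms/(j+1)>2\rho$. So the largest adjusted entry exceeds $\rho$, and the number it approximates is positive.

Define $\mathrm{Cond}(r)$ as follows, breaking ties in a fixed order.

**Case 1:** Some vertex $x$ has $\|M(D(x),r)-h(D(x))\|_\infty>\rho$. Output $x$.

**Case 2:** There is no such vertex. By the claim, Sperner's lemma applies to the labeling $x\mapsto\ell(M(D(x),r))$. Output the vertices $(v_0,\dots,v_j)$ of a fully labeled cell, ordered so that $v_i$ has label $i$.

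The number of possible outputs is at most $(j+1)m^j+(j+1)!\,m^j\le(2(j+1)m)^j$.

Fix $R\in\mathcal R$. By accuracy, each output of Case 1 has probability at most $\beta$. Let $q$ be the probability of an output $(v_0,\dots,v_j)$. For every $i$, inequality (1) gives
$$q\le\Pr[\ell(M(D(v_i),R))=i]\le e^{js\varepsilon}\big(\Pr[\ell(M(D(v_0),R))=i]+js\delta\big).$$
The probabilities on the right sum to $1$ over $i$. Averaging gives $q\le p$. $\square$

**Corollary 1.** *Let $1\le j\le d$, $0<\eta\le1$, $1/\rho\le\varepsilon\le\eta/j$ and $N\ge3(j+1)^2\rho$. If some $(\mathcal R,\varepsilon,0)$-private mechanism has utility $\rho$ for $\mathcal R$, then $\mathcal R$ has a $(K,p)$-condenser with*
$$K\le\big(12(j+1)^4\varepsilon\rho/\eta\big)^j,\qquad p=e^\eta/(j+1).$$

*Proof.* By Markov's inequality, the mechanism is $((j+1)\rho,1/(j+1))$-accurate. Take $s=\lfloor\eta/(j\varepsilon)\rfloor$, so that $\eta/(2j\varepsilon)\le s\le\rho$. In Theorem 1 we then have $ms\le2(j+1)^2\rho+s\le3(j+1)^2\rho$, and so $m\le6(j+1)^3\varepsilon\rho/\eta$. $\square$

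## 4 Characterizing the Sources That Allow Differential Privacy

For $c\in\{0,\dots,K-1\}$ and an integer vector $y$, define $[y]_c$ by replacing each $y_i$ with $K\lfloor(y_i+c)/K\rfloor$.

**Lemma 1.** *Let $\mathrm{Cond}$ be a $(K,p)$-condenser for $\mathcal R$ with values in $\{0,\dots,K-1\}$, and let $M(D,r)=[h(D)]_{\mathrm{Cond}(r)}$. The error of $M$ is always below $K$. For neighbors $D,D'$ and $R\in\mathcal R$, we have $\Pr_{r\leftarrow R}[M(D,r)\ne M(D',r)]\le2p$. If only one count is released, the bound is $p$.*

*Proof.* The error bound is immediate. Changing a count by one changes its rounding for exactly one value of $c$, and neighbors differ in two counts. $\square$

Now consider a sequence $(\mathcal R_n)$, where $\mathcal R_n$ is a source on $\{0,1\}^n$. In the next two definitions, $N$, $K$ and $\tau$ may not depend on $n$.

**Definition 5.** The sequence *supports approximate privacy* if, for every $d\ge1$ and $\varepsilon,\delta,\alpha,\beta>0$, there are arbitrarily large $N$ with the following property. For all large $n$, some mechanism on $N$ records is $(\mathcal R_n,\varepsilon,\delta)$-private and $(\alpha N,\beta)$-accurate for $\mathcal R_n$. It *supports pure privacy* if the same holds with $\delta=0$.

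**Definition 6.** The sequence is *condensable* if, for every $p>0$, there is $K$ such that $\mathcal R_n$ has a $(K,p)$-condenser for all large $n$. It is *dispersible* if, for every integer $k\ge1$ and $\beta>0$, there is $\tau>0$ such that for all large $n$ some disjoint sets $F_1,\dots,F_k\subseteq\{0,1\}^n$ satisfy
$$\min_iR(F_i)\ge\tau\quad\text{and}\quad\sum_iR(F_i)\le\beta\qquad\text{for all }R\in\mathcal R_n.$$

**Theorem 2.** *For every sequence of sources:*

*(a) It supports approximate privacy if and only if it is condensable.*

*(b) It supports pure privacy if and only if it is condensable and dispersible.*

*Proof.* (a) Suppose the sequence is condensable. Lemma 1 with $p=\delta/2$ gives the required mechanism for every $N\ge K/\alpha$.

Conversely, choose
$$\varepsilon=\frac1d,\qquad\delta=\frac1{d(d+1)},\qquad\alpha=\frac1{3(d+1)},\qquad\beta=\frac1{d+1}.$$
Apply Theorem 1 with $j=d$ and $s=1$, so that $m=\lfloor2N/3\rfloor+1\le N$. We get $p\le2e/(d+1)$ and $K\le(2(d+1)N)^d$. This bound on $K$ is independent of $n$, and $d$ is arbitrary.

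(b) Suppose the sequence supports pure privacy. It is condensable by (a). Given $k$ and, without loss of generality, $\beta\le1/2$, take a mechanism with $d=1$, $\varepsilon=1$, $\alpha=1/(5k)$ and $N\ge2k$. For $0\le i\le k$, let $I_i$ be the closed interval of radius $\alpha N$ around $\lfloor iN/k\rfloor$. The centers are at least $N/(2k)$ apart, so these intervals are disjoint.

Put $F_i=\{r:M(D_0,r)\in I_i\}$ for $i\ge1$. Accuracy at $D_0$ gives $\sum_iR(F_i)\le\beta$. Accuracy at $D_{\lfloor iN/k\rfloor}$ and (1) give $R(F_i)\ge e^{-N}/2$. So the sequence is dispersible.

Conversely, fix $d,\varepsilon,\alpha,\beta$, and put $k=(\lfloor2/\alpha\rfloor+1)^{d+1}$. Take $\tau$ from dispersibility, then a $(K,\varepsilon\tau/2)$-condenser, and then any $N\ge2K/\alpha$. Let $Z$ be the grid of points in $[0,N]^{d+1}$ whose coordinates are multiples of $\alpha N/2$. Since $|Z|=k$, we may index the dispersing sets by $Z$.

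If $r\in F_z$, the mechanism outputs $z$. If $r$ lies in no $F_z$, it computes the output of Lemma 1, clamps it to $[0,N]^{d+1}$, and rounds down to $Z$. Except with probability $\beta$, the error is at most $K+\alpha N/2\le\alpha N$.

Every $z\in Z$ has probability at least $\tau$ on every database. Between neighbors, this probability changes by at most $\varepsilon\tau$. The ratio is therefore at most $1+\varepsilon\le e^\varepsilon$. $\square$

*Remark 2.* Fix $c\ge1$ and let $b_n\to\infty$ arbitrarily slowly. Let $\mathcal R_n$ contain the distributions whose first $c$ bits are uniform and whose other bits, given any value of the first $c$, have min-entropy at least $n-c-b_n$. The functions $r_1$ and $1-r_1$ show that $\mathcal R_n$ is not $(t,\sigma)$-expressive for any $t\ge0$ and $\sigma>0$. So the criterion of [DY15] does not apply.

However, any map with at most $2^{b_n}$ values is constant on a $2^{-b_n}$ fraction of the strings with a given prefix. Some member of $\mathcal R_n$ gives that value probability at least $2^{-c}$. By Theorem 2, the sequence does not support even approximate privacy.

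## 5 On the Optimality of the Condenser

The output length in Corollary 1 is exponential in the min-entropy it delivers. This is necessary, even for pure privacy.

**Theorem 3.** *Let $d,N\ge1$ and $\varepsilon\rho>4\ln(2e(d+1))$. For all large $n$, there is a source $\mathcal R\ni U_n$ with an $(\mathcal R,\varepsilon,0)$-private mechanism of utility $\rho$ for $\mathcal R$, such that the following hold for every $(K,p)$-condenser for $\mathcal R$ and every $0<\eta\le1/2$.*

*(a) If $\Lambda=\dfrac{\eta\varepsilon\rho}{8\ln(4eK(d+1))}>1$, then*
$$p\ge(1-\eta)\Big(1+\frac{\ln(2K)}{\ln((\Lambda+1)/2)}\Big)^{-1}.$$

*(b) If $\varepsilon\rho\ge4(d+1)^3/\eta^2$, then $p\ge(1-\eta)^2/(d+1)$, whatever $K$ is.*

**THE SOURCE.** Let $\mathcal Y=\{0,\dots,N\}^{d+1}$, and call a function $\varphi:\mathcal D\to\mathcal Y$ a *table*. The random input is a table, and $M(D,\varphi)=\varphi(D)$. The source $\mathcal R$ consists of all distributions on tables under which $M$ is purely $\varepsilon$-private and has utility $\rho$. Membership depends only on the marginals of $\varphi(D)$. We call a family $(P_D)$ of distributions on $\mathcal Y$ $\kappa$-*private* if $P_D\le e^\kappa P_{D'}$ pointwise for all neighbors.

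Define $B^\kappa_D$ by adding independent integer noise to each count, with probability proportional to $e^{-\kappa|u|/2}$ at $u$, and clamping to $[0,N]$. This family is $\kappa$-private and has full support. Its error exceeds $t$ with probability at most $2(d+1)e^{-\kappa t/2}$. Integrating this tail shows that, for $A\ge1$, any distribution $P\le A\cdot B^\kappa_D$ satisfies
$$\mathbb E_{z\leftarrow P}\|z-h(D)\|_\infty\le\frac2\kappa\ln(2eA(d+1)).\tag{3}$$
In particular, the product of the $B_D^{\varepsilon/2}$ satisfies the constraints of $\mathcal R$ strictly. Thus Remark 1 applies, and it suffices to prove (a) and (b) for $\mathcal R$.

Fix $\eta$ and put $\theta=\eta\varepsilon/2$. We count the values of a table near $D$ with the weights
$$S_D(\varphi)=\sum_{z\in\varphi(\mathcal D)}e^{-\theta\Delta(D,\varphi^{-1}(z))}\ \ge1.$$
For a distribution $\nu$ on tables with marginals $Q_D$, define its *envelope* by
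$$\bar Q_D(z)=\max_{D'}e^{-\theta\Delta(D,D')}Q_{D'}(z).$$
The first lemma says that if $S_D$ is small on average, then $\nu$ is a large part of some private distribution. It is not required that $\nu$ itself be private.

**Lemma 2.** *Suppose $\mathbb E_\nu S_D\le S$ for all $D$, and put $q=(1-\eta)/S$. Let $(B_D)$ be $(\varepsilon/2)$-private. Then some distribution $R\ge q\nu$ on tables has $\varepsilon$-private marginals $P_D\le q\bar Q_D+B_D$.*

*Proof.* Let $a_D=\sum_z\bar Q_D(z)$. Moving the maximum inside the expectation gives $a_D\le\mathbb E_\nu S_D\le S$. Put $u_D=1-qa_D\in[\eta,1]$, and define the distribution
$$P_D=q\bar Q_D+u_DB_D.$$
For neighbors, the triangle inequality gives $e^{-\theta}\bar Q_{D'}\le\bar Q_D\le e^\theta\bar Q_{D'}$. Hence
$$u_D-u_{D'}=q(a_{D'}-a_D)\le qa_{D'}(1-e^{-\theta})\le\theta,$$
and $u_D/u_{D'}\le1+\theta/\eta\le e^{\varepsilon/2}$. Each summand of $P_D$ thus changes by a factor of at most $e^\varepsilon$, so $(P_D)$ is $\varepsilon$-private.

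Since $P_D\ge qQ_D$, each $(P_D-qQ_D)/(1-q)$ is a distribution. Let $\nu'$ be their product over $D$. Then $R=q\nu+(1-q)\nu'$ has marginals $P_D$. $\square$

The second lemma gives a random table for which $S_D$ stays small even after conditioning on a rare event.

**Lemma 3.** *Let $(B_D)$ be $\kappa$-private with full support. Suppose $\Lambda=\theta/(2\kappa)>1$, and put $b=(\Lambda+1)/2$. There is a random table $\varphi$ with marginals $B_D$ such that $\mathbb E\,b^{S_D(\varphi)-1}\le2$ for every $D$.*

*Proof.* Take independent rate-one exponential variables $E_z$ for $z\in\mathcal Y$. Let $\varphi(D)$ be the $z$ that minimizes $E_z/B_D(z)$.

Fix $D$. The variables $T_z=E_z/B_D(z)$ are independent exponentials with rates $B_D(z)$. Their minimum $T$ is exponential with rate one, and the minimizer $z^*=\varphi(D)$ has law $B_D$.

Suppose $\varphi(D')=z$ and $\Delta(D,D')=g$. Then
$$T_z\le e^{\kappa g}\frac{E_z}{B_{D'}(z)}\le e^{\kappa g}\frac{E_{z^*}}{B_{D'}(z^*)}\le e^{2\kappa g}T.$$
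Thus $e^{-\theta g}\le(T/T_z)^\Lambda$, and
$$S_D(\varphi)-1\le\sum_{z\ne z^*}(T/T_z)^\Lambda.$$

Condition on $z^*$ and on $T=t$. By memorylessness, the other $T_z$ are independent and supported on $[t,\infty)$, with densities at most $B_D(z)$. Since $b^x\le1+(b-1)x$ on $[0,1]$,
$$\mathbb E\,b^{(t/T_z)^\Lambda}\le1+(b-1)B_D(z)\int_t^\infty(t/v)^\Lambda\,dv=1+\frac{tB_D(z)}2.$$
The product over $z\ne z^*$ is at most $e^{t/2}$. Finally, $\mathbb E\,e^{T/2}=2$. $\square$

*Proof of Theorem 3.* (a) Put $\kappa=2\ln(4eK(d+1))/\rho$ and $B_D=B^\kappa_D$. Then $\theta/(2\kappa)=\Lambda>1$, so $\kappa\le\theta\le\varepsilon/2$.

Let $\varphi$ be the random table of Lemma 3. Some fiber $C$ of the condenser has $\Pr[\varphi\in C]\ge1/K$. Let $\nu$ be the law of $\varphi$ conditioned on $C$. By Jensen's inequality,
$$b^{\mathbb E_\nu S_D-1}\le\mathbb E_\nu b^{S_D-1}\le2K.$$
So Lemma 2 applies with $S=1+\ln(2K)/\ln b$. It gives a private distribution $R$ with $R(C)\ge(1-\eta)/S$.

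It remains to check utility. We have
$$Q_{D'}\le KB_{D'}\le Ke^{\kappa\Delta(D,D')}B_D.$$
As $\kappa\le\theta$, this gives $\bar Q_D\le KB_D$ and $P_D\le2KB_D$. By (3), the expected error is at most $\rho$. Hence $R\in\mathcal R$ and $p\ge R(C)$.

(b) We find a single table to which some $R\in\mathcal R$ gives large probability. It comes from the classical covering by $d+1$ shifted grids.

Put $w=\ln(3^d/\eta)/\theta$ and $L=2(d+1)w$. Identify a histogram with its counts of types $1,\dots,d$. For $0\le i\le d$, let grid $i$ divide $\mathbb R^d$ into half-open cubes with walls at coordinates congruent to $2wi$ modulo $L$. Each coordinate of a point is at distance less than $w$ from the walls of at most one grid. So every point is at distance at least $w$ from all walls of some grid.

Assign $D$ to the first such grid for its histogram, and to the cube of that grid containing the histogram. For each cube that is used, choose one histogram assigned to it. Let $\varphi_0(D)$ be the histogram chosen for the cube of $D$.

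Fix $D$ and any one grid. Consider the cubes whose index is at $\ell_\infty$-distance $t\ge0$ from that of the cube containing the histogram of $D$.

- There are at most $(2t+1)^d\le3^{dt}$ of them.
- If $t\ge1$, a database assigned to one of them differs from $D$ in some count by at least $(t-1)L+w\ge tw$. Its distance from $D$ is thus at least $tw$.
- The histogram chosen for one of them is within $d(t+1)L$ of $h(D)$ in all $d+1$ coordinates.

Since $3^de^{-\theta w}=\eta$, we get
$$S_D(\varphi_0)\le(d+1)\sum_{t\ge0}\eta^t=\frac{d+1}{1-\eta}.$$
Apply Lemma 2 to the point mass at $\varphi_0$, with $B_D=B_D^{\varepsilon/2}$. The resulting $R$ gives $\varphi_0$ probability at least $q=(1-\eta)^2/(d+1)$. By (3), its expected error is at most
$$q(d+1)\sum_{t\ge0}\eta^td(t+1)L+\frac4\varepsilon\ln(2e(d+1))=dL+\frac4\varepsilon\ln(2e(d+1)).$$
We have $\ln(3^d/\eta)\le(d+1)/\eta$ and $\ln(2e(d+1))\le(d+1)^2/\eta^2$. So the error is at most $4(d+1)^3/(\eta^2\varepsilon)\le\rho$. Hence $R\in\mathcal R$ and $p\ge q$. $\square$

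**Corollary 2.** *Fix $d\ge1$ and $a>0$. As $\varepsilon\rho\to\infty$, every $(K,p)$-condenser for the source of Theorem 3 with $K\le(\varepsilon\rho)^a$ has $p\ge(1-o(1))/(1+\min\{a,d\})$.*

*Proof.* For fixed $\eta$ we have $\Lambda=(\varepsilon\rho)^{1-o(1)}$. Apply both parts of Theorem 3, and then let $\eta\to0$. $\square$

Thus the exponent $j$ in Corollary 1 cannot be lowered if $p$ is to approach $1/(j+1)$, and the restriction $j\le d$ cannot be dropped.

## 6 The Case of a Single Hamming Weight Query

By Theorem 3(b), a single query guarantees only about one bit of min-entropy for an arbitrary source. Much more is true when the source allows small perturbations. For $0<\gamma\le1$, let $\mathcal R^\gamma$ consist of the distributions $R'$ that satisfy $(1-\gamma)R\le R'\le(1+\gamma)R$ pointwise for some $R\in\mathcal R$.

**Lemma 4.** *Let $A,A'$ be disjoint sets. If $|R'(A)-R'(A')|\le\sigma\le1/2$ for all $R'\in\{R\}^\gamma$, then $R(A)\le2\sigma/\gamma$.*

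*Proof.* The distributions $R_\pm=(1\pm\gamma(\mathbf 1_A-R(A)))R$ lie in $\{R\}^\gamma$. Subtracting their values of $R_\pm(A)-R_\pm(A')$ gives
$$2\sigma\ge2\gamma R(A)\big(1-R(A)+R(A')\big)\ge2\gamma R(A)(1-\sigma).\qquad\square$$

For a mechanism $M$ and a threshold $\xi$, let $f_i(r)$ be the indicator of $M(D_i,r)>\xi$.

**Lemma 5.** *Let $M$ have utility $\rho\le N/4$ for $\{U_n\}$, and put $L=\lceil4\rho\rceil$. For some $\xi$, at least half of all $r$ satisfy $f_0(r)=0$ and $f_L(r)=1$.*

*Proof.* Let $M'$ be $M$ clamped to $[0,L]$, and choose $\xi$ uniformly in $[0,L)$. The event has probability at least $\mathbb E[M'(D_L,U_n)-M'(D_0,U_n)]/L\ge(L-2\rho)/L\ge1/2$. $\square$

**Theorem 4.** *For the Hamming weight query, the following hold.*

*(a) Let $M$ be $(\mathcal R,\varepsilon,0)$-private with utility $\rho\le N/4$ for $\{U_n\}$. For every integer $s\ge1$, there are $\lceil4\rho/s\rceil$ weak extractors of bias $s\tanh(\varepsilon/2)$ such that, on at least half of all strings, one of them succeeds.*

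*(b) Let $M$ be $(\mathcal R^\gamma,\varepsilon,\delta)$-private and $(\rho,\beta)$-accurate for $\mathcal R^\gamma$, where $\rho$ is an integer and $N\ge2\rho+1$. If $\sigma=\varepsilon/2+\delta\le1/2$, then $\mathcal R^\gamma$ has a $(2\rho+1,4\sigma/\gamma)$-condenser with failure $2\beta$.*

*(c) If any source $\mathcal R$ has a $(K,p)$-condenser with failure $\beta$, then for every $N$ some mechanism is $(\mathcal R,0,p)$-private and $(K,\beta)$-accurate for $\mathcal R$.*

*Proof.* (a) Take $L$ and $\xi$ from Lemma 5. For $1\le t\le\lceil L/s\rceil=\lceil4\rho/s\rceil$, put $f=f_{(t-1)s}$ and $g=f_{\min\{ts,L\}}$. The $t$-th extractor outputs $g(r)$ if $f(r)\ne g(r)$, and $\perp$ otherwise. Its bias under $R$ is $\mathrm{SD}(f(R),g(R))$, which is at most $s\tanh(\varepsilon/2)$ by (2). If $f_0(r)\ne f_L(r)$, one of these extractors succeeds.

(b) Take $\xi=\rho$. Output the least $i\in\{1,\dots,2\rho+1\}$ with $f_{i-1}(r)=0$ and $f_i(r)=1$, or $\perp$ if there is none. Failure requires an inaccurate answer on $D_0$ or $D_{2\rho+1}$, so it has probability at most $2\beta$.

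By (2), Lemma 4 applies to $A=\{f_{i-1}=0,f_i=1\}$ and $A'=\{f_{i-1}=1,f_i=0\}$. So the output $i$ has probability at most $2\sigma/\gamma$ under each member of $\mathcal R$, and at most twice that under each member of $\mathcal R^\gamma$.

(c) Output $0$ when the condenser fails, and otherwise round as in Lemma 1. $\square$

For fixed $\gamma$, parts (b) and (c) show that $(0,\delta)$-private counting on $\mathcal R^\gamma$ is equivalent to condensing, with only constant factors lost in all three parameters.

Part (a) implies Theorem 4 of [DY15]. Assume $8\rho\varepsilon\ge1$ and $2\varepsilon\le\sigma\le1$, and take $s=\lceil\sigma/\varepsilon\rceil$. The bias is below $\sigma$, and there are at most $\max\{1,8\rho/s\}\le8\rho\varepsilon/\sigma$ pairs $(f,g)$. One pair disagrees on at least a $\sigma/(16\rho\varepsilon)$ fraction of strings. So the source is not $(\log(\rho\varepsilon/\sigma)+4,\sigma)$-expressive.

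**IMPLICATIONS FOR WEAK SOURCES.** The same thresholds determine the error for weak sources.

**Corollary 3.** *Let $k\le n-1$, $\varepsilon\ge0$ and $0\le\delta<1$. If a $(\mathrm{Weak}(k,n),\varepsilon,\delta)$-private Hamming weight mechanism has utility $\rho\le N/4$ for $\{U_n\}$, then $\delta\lceil4\rho\rceil\ge2^{n-k-1}$. In particular, $\delta=0$ is impossible. Conversely, if $\delta\ge2^{-k}$, then error below $2^{n-k+1}/\delta$ is achievable with $\varepsilon=0$.*

*Proof.* Take $L$ and $\xi$ from Lemma 5, and fix $i$. Name the functions $f_{i-1},f_i$ as $f,g$ so that $A=\{f=0,g=1\}$ is at least as large as $\{f=1,g=0\}$. Then $|\{f=0\}|+|\{g=1\}|\ge2^n$. So one of these two supersets of $A$ has size at least $2^k$. It supports some $R\in\mathrm{Weak}(k,n)$ with $R(A)=\min\{1,|A|2^{-k}\}$.

Under $R$, one of $f,g$ is constant, and the other takes the opposite value on $A$. Privacy gives $R(A)\le\delta$, so $|A|\le\delta2^k$. Summing over $i$ and using Lemma 5 gives $2^{n-1}\le L\delta2^k$.

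For the converse, apply Lemma 1 with the first $\lceil n-k+\log(1/\delta)\rceil$ bits as the condenser. $\square$

## 7 Comparing Expressivity and Condensing

Table 1 summarizes the two approaches, under the hypotheses of the statements cited.

| Setting | [DY15] | This work |
|---|---|---|
| Any source, one query | One weak extractor, succeeding with probability $1/(16\rho)$ on $U_n$ | Weak extractors that cover half of all strings (Theorem 4(a)) |
| Any source, $j+1$ types | As above | A condenser with min-entropy about $\log(j+1)$ that never fails, with asymptotically optimal length (Corollaries 1, 2) |
| Converse | None | Characterization for sequences of sources (Theorem 2) |
| $\mathcal R^\gamma$, one query | As above | Constant-factor equivalence (Theorem 4(b,c)) |
| $\mathrm{Weak}(k,n)$, pure privacy | Impossible if $k\le n-\log(\varepsilon\rho)-6$ | Impossible if $k\le n-1$ (Corollary 3) |

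**Table 1.** What differential privacy requires of a source.

## 8 Privacy Does Not Imply Stronger Bit Extraction

Dodis and Yao left open whether their extractor of bias $2\varepsilon$ can be made to succeed with probability $\Omega(1/\rho)$ on *every* distribution of the source. It cannot, even when $\rho=O(1/\varepsilon)$.

**Theorem 5.** *Let $0<\varepsilon\le1$ and $N\ge1$. For all large $n$, there is a source $\mathcal R\ni U_n$ with an $(\mathcal R,\varepsilon,0)$-private Hamming weight mechanism of utility $208/\varepsilon$ for $\mathcal R$, and with the following property. Every weak extractor of bias $\sigma\in(0,1/2]$ succeeds with probability at most $4\cdot2^{-1/(672\sigma)}$ on some $R\in\mathcal R$.*

*Proof.* Put $L=\lceil12/\varepsilon\rceil$. The random input is a pair $(c,g)\in\{0,\dots,L-1\}\times\mathbb Z_{4N+1}$. We represent residues in $[-2N,2N]$ and write $|g|$ for the absolute value of the representative. A distribution with $g$-marginal $\pi$ belongs to $\mathcal R$ if, for all $c$ and $g$,
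$$\pi(g)\le3\pi(g\pm1),\qquad\mathbb E|g|\le5,\qquad\Pr[c\mid g]\le\frac4{3L}.$$
We will use $2\le\sum_g2^{-|g|}\le3$ and $\sum_g|g|2^{-|g|}\le4$. Taking $c$ uniform and independent of $g$, with $\pi_0(g)\propto2^{-|g|}$, satisfies the constraints strictly. So Remark 1 applies.

On a database of weight $w$, the mechanism outputs $Lz$, where $z$ represents $\lfloor(w+c)/L\rfloor+g$.

*Utility.* The quotient $\lfloor(w+c)/L\rfloor$ lies in $[0,N]$. If $|g|\le N$, there is no wraparound. Otherwise $z$ is within $3N<3|g|$ of the quotient. The error is therefore at most $L(3|g|+1)$, with mean at most $16L\le208/\varepsilon$.

*Privacy.* Write two consecutive weights as $aL+b$, with a common $a$ and with $b\in\{0,\dots,L\}$. The output $Lz$ has probability
$$\Pr[c<L-b,\ g=z-a]+\Pr[c\ge L-b,\ g=z-a-1].$$
Let $\mu=\min\{\pi(z-a),\pi(z-a-1)\}$. One of the two ranges of $c$ has size at least $L/2$, and hence conditional probability at least $1/3$. So the displayed sum is at least $\mu/3$. Increasing $b$ by one changes it by at most $3\mu\cdot4/(3L)$. The ratio between neighbors is thus at most $1+12/L\le e^\varepsilon$.

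*Extraction.* Fix a weak extractor of bias $\sigma$. Call $g$ *dense* if the extractor succeeds on $(c,g)$ for more than $L/4$ values of $c$. Suppose $g^*$ is dense. Let $R_1$ have $c$ uniform and independent of $g$, with
$$\pi_1(g)\ \propto\ 2^{-|g|}+\frac{2^{-|g-g^*|}}{|g^*|+1}.$$
The normalizing sum lies in $[2,6]$, adjacent ratios are at most $2$, and $\mathbb E|g|\le4$. Hence $\{R_1\}^{1/7}\subseteq\mathcal R$. Applying Lemma 4 to each of the two output bits gives
$$\frac1{24(|g^*|+1)}\le\Pr[\mathrm{Ext}(R_1)\ne\perp]\le28\sigma.$$
So every dense $g$ has $|g|\ge G$, where $G=1/(672\sigma)-1$.

Finally, let $R_2$ have marginal $\pi_0$. Given a dense $g$, let $c$ be uniform. Given any other $g$, let $c$ be uniform over the at least $3L/4$ values on which the extractor fails. Then $R_2\in\mathcal R$, and the extractor succeeds with probability at most $\pi_0(|g|\ge G)\le2\cdot2^{-G}$. $\square$
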